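\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\essinf}{\operatorname{ess\,inf}}

\begin{document}
\title{Optimal treatment planning for the continuous slowing-down equation: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Frank, Herty and Sandjo on optimal non-negative sources for the Boltzmann Continuous Slowing-Down equation. The domain is smooth, bounded and convex, the cross sections are bounded, and the stopping power is a continuous positive function of the energy. One Neumann series solves both the state and the adjoint equation and shows that their solution operators are adjoint. The rest is the projection theorem. The optimality system turns out to be necessary and sufficient for a global minimum, without the original regularity hypotheses. Existence of a minimizer is proved when the weight of the control cost is bounded away from zero. The original statement asks only for a positive weight, and we show by an example that its existence claim is false in that form.
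\end{abstract}

\section{Introduction}

A radiotherapy plan should deliver a prescribed amount of radiation to a tumour and little to the tissue around it. If the radiation field is computed from a transport equation, the choice of the source becomes an optimal control problem. Charged particles lose their energy in many small steps, and the Boltzmann Continuous Slowing-Down (BCSD) equation models this loss by a drift in the energy variable. The speed of the drift is the stopping power $S$.

Frank, Herty and Sandjo \cite[Theorem 2.2]{FHS} treated existence, uniqueness and first-order conditions for a quadratic control problem governed by this equation. They remove $S$ by a change of variable, solve the resulting equation with the transport semigroup, and identify the adjoint by Green's formula and a result of \cite{FHSch}. Then they transform the optimality system back. The optimality conditions are obtained under regularity hypotheses on the target, the optimal state and the adjoint state.

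Later work went towards more general models. Herty and Sandjo \cite{HS} allowed energy-dependent cross sections by means of evolution operators. Tervo, Kokkonen, Frank and Herty \cite{TKFH} developed the forward and adjoint theory, also for coupled systems, using the Lions--Lax--Milgram theorem, dissipative operators and evolution operators; see also \cite{T19}. Barnard, Frank and Herty \cite{BFH} gave a necessary and sufficient condition for a related problem with $S\equiv1$ in an absorbing medium, quoting the adjoint relation from \cite{DL}.

Our proof works with bounded operators on $L^2$. Let $G$ be integration along free flights and let $B=B^*$ be the collision operator. Then the state and the adjoint equation read
\[
\psi=G(B\psi+q),\qquad \lambda=G^*(B\lambda+g).
\]
The energy changes monotonically, so $BG$ is a Volterra operator and $1-BG$ is invertible. This one fact solves both equations and gives their duality. No integration by parts occurs, and this is why the regularity hypotheses disappear. The cost functional is never transformed. Semigroups enter only afterwards, when we check that our weak solutions are those defined in \cite{FHS}.

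The tools are not new. The integral form of the transport equation, its collision series and its dual are classical in neutron transport \cite{DL,SG}. The variable $r$ and the free-flight formula used below appear in \cite[Sections 2 and 5]{FHS}. For the BCSD equation, explicit formulas and Neumann series are used in \cite{TKFH,T21} to compute solutions and study their regularity. In \cite{ALP}, integration along characteristics is combined with source iteration, for monotone Lipschitz $S$ and subcritical scattering. Characteristics are also used in \cite{PR}, for boundary control without scattering or energy loss. The Hilbert space argument is the usual one in linear-quadratic control \cite{Tr}. What we add is the observation that the integral form suffices for the whole theorem, and the example concerning the weight.

\section{Main result}

Let $Z\subset\R^3$ be open, bounded and convex, with smooth boundary and outer normal $n$. Let $\Sph$ be the unit sphere and
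\[
\Gamma_\pm=\{(x,\Omega)\in\partial Z\times\Sph:\ \pm\, n(x)\cdot\Omega>0\}.
\]
The variable $\epsilon\in I=[0,E]$ measures the energy downwards from its maximal value $E>0$. We use the real spaces
\[
H=L^2(Z\times\Sph),\qquad U=L^2(Z\times\Sph\times I)=L^2(I,H),
\]
and the set of admissible controls $L^2_{ad}=\{q\in U: q\ge0\text{ a.e.}\}$. The assumptions on the coefficients are as follows.
\begin{enumerate}
\item[{\bf A1}] $\sigma_t\in L^\infty(Z\times\Sph\times I)$ and $\sigma_s\in L^\infty(Z\times[-1,1]\times I)$.
\item[{\bf A2}] $S:I\to(0,\infty)$ is continuous.
\end{enumerate}
With the collision operator
\[
(B\psi)(x,\Omega,\epsilon)=\int_{\Sph}\sigma_s(x,\Omega'\cdot\Omega,\epsilon)\,\psi(x,\Omega',\epsilon)\,d\Omega'-(\sigma_t\psi)(x,\Omega,\epsilon),
\]
the state equation and the adjoint equation are
\begin{align}
\partial_\epsilon(S\psi)+\Omega\cdot\nabla_x\psi&=B\psi+q,& \psi|_{\Gamma_-}&=0,& \psi|_{\epsilon=0}&=0,\label{state}\\
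-S\partial_\epsilon\lambda-\Omega\cdot\nabla_x\lambda&=B\lambda+g,& \lambda|_{\Gamma_+}&=0,& \lambda|_{\epsilon=E}&=0.\label{adjoint}
\end{align}
As in \cite{FHS}, a weak solution means a mild solution; see Definition~\ref{def:weak}. The treatment planning problem is to minimize
\begin{equation}\label{cost}
\begin{split}
J(\psi,q)={}&\int_{Z\times I}\frac{\alpha_1(x)}2\Big(\int_{\Sph}(\psi-\bar\psi)\,d\Omega\Big)^2dx\,d\epsilon\\
&+\int_{Z\times\Sph\times I}\frac{\alpha_2(x)}2\,(q-\bar q)^2\,dx\,d\Omega\,d\epsilon
\end{split}
\end{equation}
over all \emph{admissible pairs}: $q\in L^2_{ad}$, and $\psi$ is a weak solution of \eqref{state}. We write $a^+=\max(a,0)$.

\begin{thm}\label{main}
Assume (A1) and (A2). Let $\alpha_1,\alpha_2\in L^\infty(Z)$ be positive a.e., $\bar q\in L^2_{ad}$ and $\bar\psi\in U$.
\begin{enumerate}
\item[(i)] For all $q,g\in U$, equations \eqref{state} and \eqref{adjoint} have unique weak solutions, and these belong to $C^0(I,H)$.
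\item[(ii)] At most one admissible pair minimizes $J$. If $\essinf\alpha_2>0$, there is exactly one.
\item[(iii)] An admissible pair $(\psi^*,q^*)$ is a global minimizer if and only if
\begin{equation}\label{proj}
q^*=\big(q^*-\lambda^*-\alpha_2(q^*-\bar q)\big)^+\quad\text{a.e.},
\end{equation}
where $\lambda^*$ is the weak solution of \eqref{adjoint} with $g=\alpha_1\int_{\Sph}(\psi^*-\bar\psi)\,d\Omega$.
\end{enumerate}
\end{thm}

\begin{rem}
In \cite{FHS} the cross sections are also required to be non-negative and independent of $\epsilon$. Theorem~2.2 there asserts that the system in (iii) is sufficient for a local minimum, provided that $\bar\psi$, $\psi^*$ and $\lambda^*$ have additional regularity. This is contained in (iii). The only hypothesis we add is $\essinf\alpha_2>0$, and only for existence. It supplies the coercivity that is used tacitly in \cite{FHS}, and Proposition~\ref{example} shows that it cannot be omitted.
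\end{rem}

\section{Existence and uniqueness of the minimizer}

We begin with free flight. Extend each $\varphi\in H$ by zero for $x\notin Z$, and put
\[
(V(t)\varphi)(x,\Omega)=\varphi(x-t\Omega,\Omega),\qquad x\in Z,\ t\in\R.
\]
Translations on $L^2(\R^3\times\Sph)$ are unitary and strongly continuous. Hence $V$ is strongly continuous on $H$, $\norm{V(t)}\le1$ and $V(t)^*=V(-t)$. A particle travels the distance $r(\epsilon)-r(s)$ between the energy levels $s$ and $\epsilon$, where $r(\epsilon)=\int_0^\epsilon ds/S(s)$. For $f\in U$ define
\begin{equation}\label{G}
(Gf)(\epsilon)=\frac1{S(\epsilon)}\int_0^\epsilon V\big(r(\epsilon)-r(s)\big)f(s)\,ds.
\end{equation}
Since $\min S>0$, the operator $G$ is bounded on $U$. Fubini's theorem on the triangle $0<s<\epsilon<E$ and the identity $V(t)^*=V(-t)$ give its adjoint:
\begin{equation}\label{Gstar}
(G^*g)(\epsilon)=\int_\epsilon^E V\big(r(\epsilon)-r(s)\big)g(s)\,\frac{ds}{S(s)}.
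\end{equation}
By dominated convergence, $G$ and $G^*$ map $U$ into $C^0(I,H)$.

Formulas \eqref{G} and \eqref{Gstar} are what one obtains by integrating \eqref{state} and \eqref{adjoint} along characteristics when $B=0$. The extension by zero encodes the boundary conditions. For general $B$ we count the collision term as part of the source.

\begin{defn}\label{def:weak}
A function $\psi\in U$ is a weak solution of \eqref{state} if $\psi=G(B\psi+q)$. A function $\lambda\in U$ is a weak solution of \eqref{adjoint} if $\lambda=G^*(B\lambda+g)$.
\end{defn}

In particular, weak solutions lie in $C^0(I,H)$. Proposition~\ref{same} shows that this definition agrees with that of \cite{FHS}.

\begin{lem}\label{lem:state}
Assume (A1) and (A2). Then $1-BG$ has a bounded inverse on $U$. For every $q\in U$, the unique weak solution of \eqref{state} is $Xq$, where
\[
X=G(1-BG)^{-1}.
\]
\end{lem}

\begin{proof}
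By the Cauchy--Schwarz inequality on $\Sph$, we have $\norm{(Bf)(\epsilon)}_H\le b\norm{f(\epsilon)}_H$ with $b=4\pi\norm{\sigma_s}_\infty+\norm{\sigma_t}_\infty$. With $c=b/\min S$ it follows that
\[
\norm{(BGf)(\epsilon)}_H\le c\int_0^\epsilon\norm{f(s)}_H\,ds
\]
for a.e.\ $\epsilon$, and by induction on $k\ge1$ that
\[
\norm{((BG)^kf)(\epsilon)}_H\le\frac{c^k\epsilon^{k-1}}{(k-1)!}\int_0^E\norm{f(s)}_H\,ds.
\]
Thus $\norm{(BG)^k}\le(cE)^k/(k-1)!$ on $U$, and $\sum_{k\ge0}(BG)^k$ converges to the inverse of $1-BG$. The equation $\psi=G(B\psi+q)$ is equivalent to the pair of equations $\psi=Gf$, $f=B\psi+q$, and hence to $\psi=Gf$, $(1-BG)f=q$.
\end{proof}

Next we recall the projection theorem. Let $C$ be a convex subset of a real Hilbert space $Y$, and let $y\in Y$. Then $C$ has at most one point nearest to $y$, and $z^*\in C$ is such a point if and only if
\begin{equation}\label{vi}
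\langle z^*-y,z-z^*\rangle\ge0\qquad\text{for all }z\in C.
\end{equation}
Indeed, for $z\in C$ and $0<t\le1$ the point $z_t=z^*+t(z-z^*)$ lies in $C$, and
\[
\norm{z_t-y}^2-\norm{z^*-y}^2=2t\langle z^*-y,z-z^*\rangle+t^2\norm{z-z^*}^2.
\]
Letting $t\to0$ gives necessity, and $t=1$ gives sufficiency and uniqueness. If $C$ is also non-empty and closed, a nearest point exists \cite[Theorem 5.2]{Br}.

\begin{proof}[Proof of Theorem \ref{main} (ii)]
The map $P\psi=\int_{\Sph}\psi\,d\Omega$ is bounded from $U$ to $L^2(Z\times I)$. In the space $Y=L^2(Z\times I)\times U$ put
\[
Lq=\big(\sqrt{\alpha_1}\,PXq,\ \sqrt{\alpha_2}\,q\big),\qquad y=\big(\sqrt{\alpha_1}\,P\bar\psi,\ \sqrt{\alpha_2}\,\bar q\big).
\]
Then $L:U\to Y$ is linear and bounded, and $J(Xq,q)=\frac12\norm{Lq-y}^2$. So $q^*\in L^2_{ad}$ is optimal exactly when $Lq^*$ is the point of the convex set $C=L(L^2_{ad})$ nearest to $y$. Since $\alpha_2>0$ a.e., $L$ is injective, and uniqueness follows. If $\alpha_2\ge a>0$ a.e., then $\norm{Lq}\ge\sqrt a\,\norm q$. In that case $L$ maps the closed set $L^2_{ad}$ onto a closed set, and the nearest point exists.
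\end{proof}

\section{First-order optimality conditions}

The adjoint equation needs no further estimate.

\begin{lem}\label{lem:adj}
Assume (A1) and (A2). For every $g\in U$, the unique weak solution of \eqref{adjoint} is $X^*g$.
\end{lem}

\begin{proof}
The scattering kernel is symmetric in $\Omega$ and $\Omega'$, so $B^*=B$. The equation $\lambda=G^*(B\lambda+g)$ therefore reads $(1-BG)^*\lambda=G^*g$. By Lemma~\ref{lem:state}, it has the unique solution $\lambda=((1-BG)^{-1})^*G^*g=X^*g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (i) and (iii)]
Part (i) follows from Lemmas~\ref{lem:state} and~\ref{lem:adj}. For (iii), note that $P^*$ regards a function of $(x,\epsilon)$ as a function constant in $\Omega$. Hence, by Lemma~\ref{lem:adj},
\[
p:=L^*(Lq^*-y)=X^*P^*\alpha_1P(\psi^*-\bar\psi)+\alpha_2(q^*-\bar q)=\lambda^*+\alpha_2(q^*-\bar q).
\]
By \eqref{vi} for $C=L(L^2_{ad})$, the control $q^*$ is optimal if and only if $\langle p,q-q^*\rangle\ge0$ for all $q\in L^2_{ad}$. By \eqref{vi} for the set $L^2_{ad}\subset U$, this says that $q^*$ is the non-negative function nearest to $q^*-p$. That function is $(q^*-p)^+$, which gives \eqref{proj}.
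\end{proof}

Theorem~\ref{main} is now proved. It remains to match the two definitions of a weak solution. Suppose, as in \cite{FHS}, that $\sigma_t$ and $\sigma_s$ do not depend on $\epsilon$, so that $B$ acts on $H$. Let $T_\pm=A_\pm+B$, where
\[
A_\pm=\mp\,\Omega\cdot\nabla_x,\qquad D(A_\pm)=\{\varphi\in H:\ \Omega\cdot\nabla_x\varphi\in H,\ \varphi|_{\Gamma_\mp}=0\}.
\]
In \cite[Definition 3.1, Remark 3.2]{FHS}, weak solutions are defined by Duhamel's formula in the variable $r(\epsilon)$. Written in the variable $\epsilon$, they are
\begin{equation}\label{mild}
\begin{split}
\psi(\epsilon)&=\frac1{S(\epsilon)}\int_0^\epsilon e^{(r(\epsilon)-r(s))T_+}q(s)\,ds,\\
\lambda(\epsilon)&=\int_\epsilon^E e^{(r(s)-r(\epsilon))T_-}g(s)\,\frac{ds}{S(s)}.
\end{split}
\end{equation}
We use two textbook facts about a strongly continuous semigroup $W$ with generator $A$. First, if $W(t)=0$ for large $t$, then $A$ is invertible and $-A^{-1}=\int_0^\infty W(t)\,dt$ \cite[Theorem II.1.10]{EN}. Second, for bounded $B$ the operator $A+B$ generates a strongly continuous semigroup, and
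\begin{equation}\label{duhamel}
e^{t(A+B)}=W(t)+\int_0^tW(t-u)\,B\,e^{u(A+B)}\,du
\end{equation}
\cite[Theorem III.1.3, Corollary III.1.7]{EN}. Both integrals are taken in the strong sense.

\begin{prop}\label{same}
Assume (A1) and (A2), with $\sigma_t$ and $\sigma_s$ independent of $\epsilon$. For $q,g\in U$, the functions \eqref{mild} are the weak solutions of Definition~\ref{def:weak}.
\end{prop}

\begin{proof}
We first recall why $A_\pm$ generates $(V(\pm t))_{t\ge0}$; cf.\ \cite[Chapter XXI]{DL}. As $Z$ is convex and bounded, $(V(t))_{t\ge0}$ is a semigroup that vanishes for large $t$. For $h\in H$, the function $\varphi=\int_0^\infty V(t)h\,dt$ is, on almost every chord of $Z$ with direction $\Omega$, the primitive of $h$ that vanishes at the entry point. In other words, it is the unique $\varphi\in D(A_+)$ with $-A_+\varphi=h$. So $A_+$ and the generator have the same inverse, and they coincide. Reversing the direction gives the claim for $A_-$.

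Now apply \eqref{duhamel} with $t=|r(\epsilon)-r(s)|$ and substitute $u=|r(\eta)-r(s)|$. With the upper sign for $s<\epsilon$ and the lower sign for $s>\epsilon$, we get
\[
e^{|r(\epsilon)-r(s)|T_\pm}=V\big(r(\epsilon)-r(s)\big)\pm\int_s^\epsilon V\big(r(\epsilon)-r(\eta)\big)\,B\,e^{|r(\eta)-r(s)|T_\pm}\,\frac{d\eta}{S(\eta)}.
\]
Insert this into \eqref{mild} and exchange the integrals in $s$ and $\eta$, which is allowed because all operators involved are uniformly bounded. The result is $\psi=Gq+GB\psi$ and $\lambda=G^*g+G^*B\lambda$. By Lemmas~\ref{lem:state} and~\ref{lem:adj}, these equations have no other solutions.
\end{proof}

\section{Remarks and further discussion}

We first show that positivity of $\alpha_2$ does not guarantee a minimizer. The following data satisfy all hypotheses of the existence statement in \cite[Theorem 2.2]{FHS}.

\begin{prop}\label{example}
Let $S\equiv1$, $\sigma_t=\sigma_s=0$ and
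\[
\alpha_1\equiv1,\qquad\alpha_2(x)=\operatorname{dist}(x,\partial Z)^2,\qquad\bar q\equiv1,\qquad\bar\psi(x,\Omega,\epsilon)=\epsilon.
\]
Then the infimum of $J$ over the admissible pairs is $0$, and it is not attained.
\end{prop}

\begin{proof}
Let $\tau(x,\Omega)=\sup\{t>0:x-t\Omega\in Z\}$. Then $\tau\ge\operatorname{dist}(x,\partial Z)>0$, and $\tau(x-t\Omega,\Omega)=\tau(x,\Omega)-t$ for $0\le t<\tau(x,\Omega)$. Here $X=G$, that is,
\[
(Xq)(x,\Omega,\epsilon)=\int_0^{\min(\epsilon,\tau)}q(x-t\Omega,\Omega,\epsilon-t)\,dt.
\]
For $k\ge1$ take $q_k=\min(1,k\tau)+k\epsilon\,\mathbf 1_{\{\tau<1/k\}}\in L^2_{ad}$. The integrand is then $-\frac{d}{dt}\big[(\epsilon-t)\min(1,k(\tau-t))\big]$, so $Xq_k=\epsilon\min(1,k\tau)$. Outside the set $\{\tau<1/k\}$ we have $Xq_k=\bar\psi$ and $q_k=\bar q$. On this set, whose measure tends to zero,
\[
|Xq_k-\bar\psi|\le E,\qquad\sqrt{\alpha_2}\,|q_k-\bar q|\le\frac{1+kE}k\le1+E.
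\]
Hence $J(Xq_k,q_k)\to0$.

Suppose that $J(Xq,q)=0$. The second term of \eqref{cost} forces $q=1$, so that $\bar\psi-Xq=(\epsilon-\tau)^+$. The first term then forces this non-negative function to vanish a.e., which means $\tau\ge E$ a.e. But for each $\Omega$ we have $\tau<E$ on the non-empty open set $\{x\in Z:x\cdot\Omega<E+\inf_{x'\in Z}x'\cdot\Omega\}$. This is a contradiction.
\end{proof}

We close with three comments.
\begin{itemize}
\item In the example, the minimizing sequence builds an external beam out of interior sources that concentrate at $\partial Z$, where they cost nothing in the limit. This cannot happen if $\alpha_2$ is a positive constant on each of finitely many tissue types, since then $\essinf\alpha_2>0$.

\item The factorial in Lemma~\ref{lem:state} makes any smallness or absorption condition on the cross sections unnecessary. The estimate does not see whether they depend on the energy, and $S$ is never differentiated.

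\item Boundedness is the only property of $P$ that the argument needs. One may therefore replace the first term of \eqref{cost} by $\frac12\int_Z\alpha_1(D-\bar D)^2dx$, where $D=\int_I\int_{\Sph}S\psi\,d\Omega\,d\epsilon$ is the dose and $\bar D\in L^2(Z)$. Theorem~\ref{main} then holds with the same proof and with the adjoint source $g=S\alpha_1(D^*-\bar D)$, where $D^*$ is the dose of $\psi^*$.
\end{itemize}

\end{document}
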